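# Geometric convergence for all bounded rewards in finite-state Markov decision processes: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

## 0. Abstract

With finitely many states and actions, undiscounted value iteration converges geometrically whenever it converges. We keep the number $N$ of states finite, allow arbitrary action sets, and determine exactly which transition laws have this property for all bounded rewards. Nothing is assumed about chain structure or periodicity.

Two conditions are necessary and together sufficient. The eigenvalues of the policy matrices that lie inside the unit circle must have moduli with supremum $\lambda^*<1$. And an action that fails to conserve a solution of the gain equation must lose a definite amount.

If both conditions hold, the worst ultimate convergence factor lies between $\lambda^*$ and $1-c(1-\lambda^*)/(N^3\log N)$, with $c>0$ an absolute constant. Iterates that do not converge then approach a periodic regime geometrically. If either condition fails, convergence can be arbitrarily slow.

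## 1. Introduction

Schweitzer and Federgruen [15] proved that convergence of undiscounted value iteration is always geometric in a finite Markov decision process. Zijm [16] gave a short proof and made two observations. First, when a single policy is eventually maximizing, the rate is governed by the largest eigenvalue of its matrix inside the unit circle. Second, the finiteness of the action space can be replaced, in his argument, by a lower bound on the positive transition probabilities. This leaves two questions. Which infinite action spaces does the theorem really allow? And do the eigenvalues of single policies control the rate when the maximizing policy keeps changing? We answer both.

The state space is $S=\{1,\dots,N\}$, $N\ge2$, and the action space $K$ is an arbitrary nonempty set. Action $k$ in state $i$ has a transition row $p_i^k=(p_{ij}^k)_j$ and a reward $r_i^k$. Rewards are always assumed bounded. A policy $f$ selects one action in each state; its matrix is $P(f)$ and its reward vector is $r(f)$. We write $\|\cdot\|$ for the sup-norm and the induced matrix norm. Value iteration is the recursion

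$$v(n+1)=Tv(n),\qquad Tx=\sup_f\{r(f)+P(f)x\}.\tag{1}$$

We say that it *converges* if $e(n)=v(n)-ng-w$ tends to zero for some vectors $g$ and $w$.

A lower bound on the positive probabilities is enough for the reward-free recursion to which Zijm reduces (1). It is not enough for (1) itself. Let states 1 and 2 be absorbing, with rewards $0$ and $-1$. In state 3 let action $k\in[0,\frac12]$ earn $k$ and lead to states 1 and 2 with probabilities $\frac12-k^2$ and $\frac12+k^2$. From $v(0)=0$ we get
$$v_3(n+1)=-\frac n2+\frac1{4n},\qquad n\ge1 .$$

The correct conditions are as follows. For a stochastic matrix $P$, let $\lambda(P)$ be the largest modulus of an eigenvalue in the open unit disc, or $0$ if there is none. The *spectral condition* is

**(S)** $\quad\lambda^*:=\sup_f\lambda(P(f))<1$.

It involves only nonrandomized stationary policies, and no products of different matrices. Next, call a solution $g$ of the gain equation

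$$g=\sup_fP(f)g\tag{2}$$

*separated* if there is an $\varepsilon>0$ such that every number $g_i-p_i^kg$ is either zero or at least $\varepsilon$. Constant vectors are separated. The *gain condition* is

**(G)** $\quad$ every solution of (2) is separated.

Neither condition refers to the rewards, and both hold when $K$ is finite.

**Theorem 1**: For a given transition law the following statements are equivalent.

(a) Conditions (S) and (G) hold.

(b) For all bounded rewards and every $v(0)$ there are a vector $g$, a periodic sequence $w(n)$ and a number $\rho<1$ such that $v(n)=ng+w(n)+O(\rho^n)$.

(c) There is one $\rho<1$ such that, for all bounded rewards and every $v(0)$, convergence implies $\|e(n)\|=O(\rho^n)$.

(d) There is a positive sequence $\eta_n\to0$ such that convergence implies $\|e(n)\|=O(\eta_n)$ whenever $v(0)=0$ and the reward in each state is a continuous function of the transition row on the simplex.

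If (b), (c) and (d) are restricted to rewards for which $v(n)/n$ tends to a constant vector, each of them is equivalent to (S) alone.

So a transition law guarantees either a geometric rate or no rate at all. The second theorem gives the rate.

**Theorem 2**: Let (S) hold and put $\gamma=1-\lambda^*$. There is an integer $L=L(N,\gamma)\le\kappa N^3(\log N)/\gamma$, with $\kappa$ an absolute constant, that has the following property. Suppose $e(n)\to0$, and let
$$\phi(n)=\|T(ng+w)-(n+1)g-w\|.$$
Then for all sufficiently large $n$

$$\phi(n)\le\|e(n)\|+\|e(n+1)\|,\qquad \|e(n+L)\|\le\tfrac12\|e(n)\|+2L\phi(n).\tag{3}$$

In particular, $e(n)$ decays geometrically if and only if $\phi(n)$ does. If $g$ is separated, then $\phi(n)=0$ for large $n$.

If (G) also holds, let $\rho^*$ be the supremum of $\limsup\|e(n)\|^{1/n}$ over all bounded rewards and starting vectors that give convergence. Then

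$$\lambda^*\le\rho^*\le2^{-1/L}.\tag{4}$$

By (4), the worst relaxation time $1/(1-\rho^*)$ of value iteration equals that of the stationary policies, up to a factor polynomial in $N$. The number of actions and the smallest transition probability do not enter. We do not claim that the power of $N$ is optimal, or that $\rho$ in Theorem 1(b) is independent of the rewards and the starting vector.

For finite $K$, boundedness of $v(n)-ng$ is due to Brown [5], and its asymptotic periodicity is established in [14]. Bather [3] gave examples of what goes wrong for infinite $K$. Akian and Gaubert [1] proved asymptotic periodicity, without a rate, for arbitrary action sets when the optimality equation with constant gain is solvable.

Geometric convergence is known under contraction conditions [6], under a spectral condition on the semiderivative at a unique fixed point [2], and for a unique ergodic optimal policy [12]. The role of the subdominant eigenvalue is discussed in [11]. The closest general results are those of Lins [10], who showed that convergence implies geometric convergence for piecewise affine nonexpansive maps and for a class of analytic convex maps. All these conditions are sufficient ones, and we know of no earlier characterization. A dichotomy between geometric and arbitrarily slow convergence is familiar from alternating projections [4].

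Section 2 collects facts about single matrices. Theorem 2 is proved in section 3 and periodic limits are treated in section 4. Section 5 shows that the conditions are necessary, and section 6 works them out in special cases.

## 2. Three lemmas on stochastic matrices

In each state we may replace the set of pairs $(p_i^k,r_i^k)$ by its closure. This changes neither $T$, nor $\lambda^*$, nor the solutions of (2) and their separation. In sections 2–4 we therefore assume that each state has a compact metric action set on which the data are continuous.

For a stochastic matrix $P$, let $P^*$ be the Cesàro limit of its powers, and let $\Pi=\lim_kP^{kN!}$. The matrix $\Pi$ is the spectral projection for the eigenvalues of modulus one. Their number $\nu(P)$, with multiplicities, is the sum of the periods of the recurrent classes. It depends only on which entries of $P$ are positive.

For a cyclic class $C$ of a recurrent class, $\pi_C$ denotes the equilibrium distribution of that recurrent class conditioned on $C$. If $C^+$ is the next cyclic class, then $\pi_CP=\pi_{C^+}$. Every row of $P^t\Pi$ is a convex combination of the rows $\pi_C$.

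In the three lemmas all matrices are stochastic, have at most $N$ rows, and satisfy $\lambda(P)\le1-\gamma$ for a fixed $\gamma\in(0,1]$. This property passes to restrictions to closed sets of states.

**Lemma 1**: If $P_l\to P$, then $P_l^*\to P^*$. For large $l$ the matrices $P_l$ and $P$ have the same eigenvalues of modulus one, with multiplicities, and every recurrent state of $P$ is recurrent for $P_l$.

**Proof**: Each eigenvalue is an $N!$-th root of unity or has modulus at most $1-\gamma$. Continuity of the spectrum gives the assertion on eigenvalues. The eigenvalue 1 is uniformly isolated, so its spectral projection converges. Finally, $i$ is recurrent exactly when $P^*_{ii}>0$. ∎

The next estimate is of a known type; compare [8].

**Lemma 2**: If $0<\delta\le1$ and $t\ge N\lceil\gamma^{-1}\log(4N/\delta)\rceil$, then $\|P^t-P^t\Pi\|\le\delta$.

**Proof**: Let $Q=P^m$ with $m=\lceil\gamma^{-1}\log(4N/\delta)\rceil$, and let $s$ be the dimension of $\ker\Pi$. We may assume $s>0$. On $\ker\Pi$ all eigenvalues of $Q$ have modulus at most $\delta/(4N)$. The Cayley–Hamilton theorem expresses $Q^s$ on this space through lower powers, each of norm at most one. So its norm there is at most $(1+\delta/(4N))^N-1\le\delta/2$. Now use $\|I-\Pi\|\le2$. ∎

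Call a state $j$ *heavy* for $P$ if $P^*_{jj}\ge1/(2N)$.

**Lemma 3**: From every state, the expected time to reach a heavy state is at most $2N/\gamma$.

**Proof**: Let $Q$ be the transient block, of size $t$. Each entry of $(I-Q)^{-1}$ is at most the diagonal entry in its column. The expected time spent in transient states is therefore at most $\operatorname{tr}(I-Q)^{-1}\le t/\gamma$.

Now restrict $P$ to a recurrent class of size $s$. Let $\pi$ be its equilibrium distribution and $m_{ij}$ the mean hitting times, with $m_{ii}=0$. The matrix $Z=(I-P+P^*)^{-1}$ has row sums one and satisfies $\pi_jm_{ij}=Z_{jj}-Z_{ij}$ (see [9]). This gives Kemeny's formula
$$\sum_j\pi_jm_{ij}=\operatorname{tr}Z-1=\sum_{\mu\ne1}\operatorname{Re}\frac1{1-\mu}\le\frac s\gamma ,$$
where $\mu$ runs over the eigenvalues and those of modulus one contribute $\frac12$. The heavy states have $\pi$-mass at least $\frac12$. So $m_{ij}\le2s/\gamma$ for some heavy $j$. Since $t+s\le N$, the lemma follows. ∎

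We shall use the following terminology. The *graph* of a product set of policies has an arc $i\to j$ if one of its actions has $p^k_{ij}>0$. A *final class* is a strongly connected component that no arc leaves. To *steer* towards a target set means to choose, in each state outside it, an action that gives positive probability to the first arc of a shortest path to the target.

## 3. The rate of convergence of value iteration

Throughout this section (S) holds and $e(n)\to0$. Substitution in (1) gives

$$e(n+1)=\max_f\{c_n(f)+P(f)e(n)\},\tag{5}$$

where
$$c_n(f)=r(f)+P(f)w-w-g+n\,(P(f)g-g).$$
Dividing by $n$, we see that $g$ solves (2). Hence $c_n(f)$ is nonincreasing in $n$.

The vector $\max_fc_n(f)$ has norm $\phi(n)$, so (5) gives the first inequality in (3). This vector therefore decreases to zero. In particular,

$$(P(f)g)_i=g_i\quad\text{implies}\quad c_n(f)_i\le0 .\tag{6}$$

If $g$ is separated, the remaining numbers $c_n(f)_i$ tend to $-\infty$ uniformly. In that case $\phi(n)=0$ for large $n$.

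With infinitely many actions the maximizing policy need never become exactly optimal. We therefore use the sets
$$B_n=\{f: c_n(f)_i\ge-1/n\text{ for all }i\},\qquad B=\bigcap_nB_n .$$
The $B_n$ are nonempty compact product sets, and they decrease. Every $f\in B$ satisfies $P(f)g=g$ and $c_n(f)\ge0$ for all $n$. Hence

$$e(n+1)\ge P(f)e(n),\qquad f\in B .\tag{7}$$

Let $C$ be a cyclic class of such a policy, in a recurrent class of period $q$. By (7) and $e(n)\to0$,

$$\pi_Ce(n+1)\ge\pi_{C^+}e(n),\qquad \pi_Ce(n)\le\pi_Ce(n+q)\le0 .\tag{8}$$

Monotonicity of this kind is a classical tool; compare [1, 14].

The graph of $B_n$ decreases with $n$, and so does the set of states that are heavy for some policy in $B_n$. Both are constant from some $n_0$ on. Call them $\Gamma$ and $H$. A maximizer $f_n$ in (5) has $c_n(f_n)\to0$, so $f_n\in B_{n_0}$ for large $n$. Also

$$e(n+1)\le\phi(n)\mathbf 1+P(f_n)e(n).\tag{9}$$

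For a final class $E$ of $\Gamma$ with period $d$, fix a *phase* $\chi:E\to\mathbb Z_d$ that increases by one along every arc.

**Lemma 4**:

(i) Each $j\in H$ is heavy for some policy in $B$. If $j$ lies in a final class $E$, this policy can be chosen unichain on $E$.

(ii) The periods on $E$ of the policies in $B$ that are unichain on $E$ have greatest common divisor $d$.

(iii) Some policy in $B$ has all its recurrent states in final classes.

(iv) For large $n$, inequality (9) holds on $E$ without the term $\phi(n)$, and each phase of $E$ contains a state with $e_i(n)\ge0$.

**Proof**: For (i)–(iii) we construct a policy in each $B_n$, $n\ge n_0$, and take a limit point. It lies in $B$, and by Lemma 1 it keeps the required properties.

For (i), take a policy for which $j$ is heavy. If $j\in E$, steer the rest of $E$ towards the recurrent class of $j$.

For (ii), take any simple cycle in $E$, choose actions that realize its arcs, and steer the rest of $E$ towards it. The resulting policy is unichain on $E$. Its period is a multiple of $d$ and divides the length of the cycle.

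For (iii), steer towards the union of the final classes.

For (iv), note that $g$ is constant on $E$, since it is fixed there by a unichain matrix. So (6) applies to $f_n$ on $E$, and $e(n+1)\le P(f_n)e(n)$ there. Suppose $e(n)\le-a<0$ on a whole phase. Then the same bound holds on some phase at every later time, which contradicts $e(n)\to0$. This last step is the argument of [16, Lemma 2]. ∎

We now fix the constants:
$$\alpha=\frac1{16},\qquad\delta=\frac\alpha{N^2},\qquad\tau=N\lceil\gamma^{-1}\log(4N/\delta)\rceil,\qquad W=\lceil32N/\gamma\rceil,$$
$$R=(1+\lfloor\log_2N\rfloor)(\tau+N+N^2),\qquad L=32N^2(\tau+W)+(3N+1)R+\tau .$$
Then $L=O(N^3(\log N)/\gamma)$.

Take a large $n$ and put $s=\|e(n)\|+L\phi(n)$. By (7) and (9), $\|e(n+t)\|\le s$ for $0\le t\le L$. We may assume $s>0$. Set
$$x(t)=e(n+t)/s,\qquad\bar\phi=\phi(n)/s .$$
For each $j\in H$ let $P_j$ be the matrix of a policy given by Lemma 4(i). The first estimate bounds $x$ from above.

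**Lemma 5**: There are times $m\ge0$ and $m'=m+\tau+W\le32N^2(\tau+W)$ with the following property. For each state $i$ there are $j\in H$, $t\in[\tau,\tau+W]$ and a walk in $\Gamma$ of length $\tau+W-t$ from $i$ to $j$ such that

$$x_i(m')\le\pi_Cx(m)+4\alpha+W\bar\phi .\tag{10}$$

Here $C$ is the cyclic class of $P_j$ that lies $t$ steps after that of $j$. If $i$ is in a final class, the term $W\bar\phi$ can be omitted.

**Proof**: Let $\pi^j$ be row $j$ of $P_j^*$. By (7), every term of
$$\Phi(t)=2N\sum_{j\in H}\pi^jx(t)$$
is nondecreasing, and $-2N^2\le\Phi(t)\le0$. So among the first $32N^2$ consecutive intervals of length $\tau+W$ there is one, $[m,m']$, on which $\Phi$ increases by at most $\alpha$.

Let $j\in H$ and $\tau\le t\le\tau+W$. The vector $x(m+t)-P_j^tx(m)$ is nonnegative, and its $\pi^j$-mean is at most $\alpha/(2N)$. Since $j$ is heavy, its $j$-th component is at most $\alpha$. Row $j$ of $P_j^t\Pi$, with $\Pi$ belonging to $P_j$, is $\pi_C$. So Lemma 2 gives

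$$x_j(m+t)\le\pi_Cx(m)+2\alpha .\tag{11}$$

Under any sequence of policies in $B_{n_0}$, the expected time to reach $H$ is at most $2N/\gamma$. Indeed, the expected discounted time is maximized by a stationary policy. Lemma 3 bounds it for every discount factor, and we let that factor tend to one.

Now start in $i$ at time $m'$ and follow the maximizing policies backwards in time. Stop on reaching $H$, or after $W$ steps. By (9), $x_i(m')$ is at most $W\bar\phi$ plus the expected value of $x$ at the stopping point. By Markov's inequality, $H$ is missed with probability at most $\alpha$.

Let $M\ge-1$ be the largest of the numbers $\pi_Cx(m)$ over the pairs $(j,t)$ allowed in the lemma. The value at the stopping point is at most $M+2\alpha$ if $H$ is reached, by (11), and at most $M+2$ otherwise. This proves (10). The last assertion follows from Lemma 4(iv). ∎

From (8), (9) and (10) we obtain

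$$\max_ix_i(L)\le4\alpha+L\bar\phi .\tag{12}$$

For the bound from below there is an extra difficulty: every single policy on a final class may have a larger period than the class itself. We deal with this by combining several policies.

**Lemma 6**: $\min_ix_i(L)\ge-8\alpha$.

**Proof**: Fix a final class $E$ and a residue $b\in\mathbb Z_d$. Let
$$\Sigma=\{(i,t):i\in E,\ \chi(i)+t\equiv b\}.$$
By Lemma 4(iv), some $(i,m')\in\Sigma$ has $x_i(m')\ge0$. Lemma 5 then provides a policy $f^0\in B$, unichain on $E$, and a cyclic class $C_0$ of it, such that $C_0\times\{m\}\subset\Sigma$ and $\pi_{C_0}x(m)\ge-4\alpha$. Let $q_0$ be its period on $E$.

By Lemma 4(ii), choose policies $f^1,\dots,f^u\in B$, unichain on $E$, whose periods satisfy $\gcd(q_0,\dots,q_u)=d$. Each new period can be chosen to halve the common divisor at least, so $u\le\log_2N$. For each of these policies choose a cyclic class $C_l$ in the same phase as $C_0$. Put $a_l(t)=\pi_{C_l}x(t)$. By (8),

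$$a_0(t)\ge-4\alpha\qquad\text{if }t\ge m\text{ and }t\equiv m\pmod{q_0}.\tag{13}$$

We need two inequalities. First, for each $i\in E$ and each $l$ there is a random integer $Y\in[\tau,\tau+N]$, with $\chi(i)+Y\equiv\chi(C_0)$ and with a law independent of $t$, such that

$$x_i(t)\ge\mathbb E\,a_l(t-Y)-\delta,\qquad\tau+N\le t\le L .\tag{14}$$

To see this, apply (7) $\tau$ times with $f^l$. By Lemma 2, $x_i(t)+\delta$ is at least a fixed convex combination of the numbers $\pi_Cx(t-\tau)$, over cyclic classes $C$ of $f^l$ in phase $\chi(i)+\tau$. If $C_l$ lies $h<q_l$ steps after $C$, then (8) gives $\pi_Cx(t-\tau)\ge a_l(t-\tau-h)$. This proves (14).

Second, if $U$ is uniform on $\{0,\dots,q_0-1\}$, then (8) gives

$$a_l(t)\ge\mathbb E\,a_l(t-q_lU),\qquad t\ge N^2 .\tag{15}$$

Averaging (14) over $\pi_{C_{l'}}$ bounds $a_{l'}$ in terms of $a_l$, with a delay that is a multiple of $d$. Pass in this way from $a_0$ to $a_1,\dots,a_u$ and back to $a_0$, and apply (15) at each of $a_1,\dots,a_u$. The result is
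$$a_0(t)\ge\mathbb E\,a_0(t-Y')-(u+1)\delta,\qquad R\le t\le L .$$
Here $Y'\le R$ is a sum of independent multiples of $d$, among which are $q_1U_1,\dots,q_uU_u$. Modulo $q_0$, the term $q_lU_l$ is uniform on the subgroup generated by $q_l$. Hence $Y'$ is uniform on the multiples of $d$ modulo $q_0$.

For $t\equiv m\pmod d$, therefore, $t-Y'\equiv m\pmod{q_0}$ with probability at least $1/N$. Using (13) and induction on $k$, we find for such $t$ that
$$a_0(t)\ge-4\alpha-(1-1/N)^k-N(u+1)\delta,\qquad m+kR\le t\le L .$$
For $k=3N$ the right-hand side is at least $-6\alpha$. By (14), $x_i(t)\ge-7\alpha$ for all $(i,t)\in\Sigma$ with $m+(3N+1)R\le t\le L$.

Since $E$ and $b$ were arbitrary, $x(L-\tau)\ge-7\alpha$ on all final classes. Apply (7) $\tau$ times with the policy of Lemma 4(iii). By Lemma 2, every component of $x(L)$ is at least $-7\alpha-\delta\ge-8\alpha$. ∎

Inequality (12) and Lemma 6 give $\|x(L)\|\le\frac12+L\bar\phi$. Multiplying by $s$ yields the second inequality in (3). Under (G), this gives $\|e(n)\|=O(2^{-n/L})$ and the upper bound in (4).

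For the lower bound we use an observation that will return in section 5. If a row $p$ lies in the closure of the rows available in state $i$, then

$$\sup_k\{p_i^kx-M\|p_i^k-p\|_1\}=px\qquad\text{whenever }\|x\|\le M .\tag{16}$$

Given a policy matrix $P$ with rows $P_i$, take $r_i^k=-\|p_i^k-P_i\|_1$. Then $v(n)=P^nv(0)$ for $\|v(0)\|\le1$. If $\lambda(P)>0$, the real part of a suitable eigenvector gives the factor $\lambda(P)$. Theorem 2 is proved.

## 4. Periodic limits

We now drop the assumption of convergence. The first step is a standard vanishing discount argument. It uses only the continuity of $P^*$, a familiar hypothesis in the existence theory [7, 13].

**Lemma 7**: Under (S), $v(n)/n$ tends to a solution $g$ of (2). If $g$ is separated, there is a vector $w$ such that $x(n)=v(n)-ng-w$ satisfies $x(n)=Fx(n-1)$ for large $n$. Here
$$Fx=\max_{f\in A}\{c(f)+P(f)x\},\qquad A=\{f:P(f)g=g\},$$
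with $c(f)=r(f)+P(f)w-w-g$. Moreover $F0=0$, so that $c(f)\le0$ on $A$.

**Proof**: For $0\le\beta<1$,
$$(I-\beta P)^{-1}=\frac{P^*}{1-\beta}+\bigl(I-\beta(P-P^*)\bigr)^{-1}(I-P^*).$$
The last term is also defined for $\beta=1$. By Lemma 1 and compactness, it is bounded uniformly in $\beta$ and in the policy. The optimal discounted value $u_\beta=T(\beta u_\beta)$ is therefore $g/(1-\beta)+O(1)$, where $g=\max_fP^*(f)r(f)$ componentwise.

Write $t=\beta/(1-\beta)$ and $\beta u_\beta=tg+w_t$. Then $w_t$ is bounded and
$$T(tg+w_t)=(t+1)g+w_t/\beta .$$
Dividing by $t$ gives (2). Let $w$ be a limit point of $w_t$ as $t\to\infty$. The vector $T(tg+w)-(t+1)g-w$ is nonincreasing in $t$ and tends to zero along a subsequence. So its norm $\phi(t)$ tends to zero. Since $T$ is nonexpansive,
$$\|x(n)\|\le\|x(0)\|+\sum_{t<n}\phi(t)=o(n).$$

If $g$ is separated, then $T(tg+w+x)=(t+1)g+w+Fx$ for large $t$, uniformly for $x$ in a bounded set. Hence $F0=0$ and $\phi(t)=0$ for large $t$. So $x(n)$ is bounded, and the recursion follows. ∎

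We use the following result of Akian and Gaubert [1, Theorem 1.1]. Suppose a map $F:\mathbb R^N\to\mathbb R^N$ is convex and monotone, commutes with the addition of constants, and has a fixed point. Then there is a positive integer $D$ such that $F^{kD}x$ converges as $k\to\infty$, for every $x$.

In the situation of Lemma 7, with $g$ separated, there is thus a periodic orbit $z(n)$ of $F$ with $x(n)-z(n)\to0$. Theorem 2 cannot simply be applied to a power of $F$, because (S) is not a condition on products of policy matrices. We use a rescaling argument instead, related to the semiderivative method of [2].

**Lemma 8**: If (S) holds and $g$ is separated, then $x(n)-z(n)$ tends to zero geometrically.

**Proof**: In this proof $e(n)=x(n)-z(n)$, and all policies belong to $A$. Call an action $k$ *tight at* $(i,n)$ if $z_i(n)=c_i^k+p_i^kz(n-1)$. Let $A_n$ be the set of policies that are tight at time $n$ in every state. Let $f_n$ attain the maximum in $Fx(n-1)$. For large $n$,

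$$\max_{f\in A_n}P(f)e(n-1)\le e(n)\le P(f_n)e(n-1).\tag{17}$$

In particular, $\|e(n)\|$ is eventually nonincreasing. Since $c(f_n)+P(f_n)z(n-1)-z(n)\to0$, compactness and periodicity show that the distance from $f_n$ to $A_n$ tends to zero.

*Step 1: a negative periodic solution.* Suppose the convergence is not geometric. Then there are $n_l\to\infty$ with $\|e(n_l+l)\|>\frac12\|e(n_l)\|$. After passing to a subsequence and shifting time, we may assume that the $n_l$ are multiples of the period of $z$, and that $e(n_l)/\|e(n_l)\|$ converges. By (17), $e(n_l+m)/\|e(n_l)\|\to y(m)$ for every $m\ge0$, where

$$y(m)=\max_{f\in A_m}P(f)y(m-1),\qquad\|y(m)\|\ge\tfrac12 .\tag{18}$$

Apply the result of [1] to the composition of these maps over one period. It shows that $y(m)$ approaches a nonzero periodic solution $\hat y(m)$ of the same recursion.

By (17), the solution of the recursion in (18) that starts from $e(n_l)/\|e(n_l)\|$ is bounded above by a sequence tending to zero. The recursion is nonexpansive, so letting $l\to\infty$ gives $\hat y\le0$. Let $-\mu<0$ be the least entry of $\hat y$.

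Let $D$ be a common period of $z$ and $\hat y$ that is divisible by $N!$. On $S\times\mathbb Z_D$ draw an arc $(i,m)\to(j,m-1)$ if some action tight at $(i,m)$ has $p_{ij}^k>0$. By (18), no arc leaves the set where $\hat y=-\mu$. So this set contains a final class $Z_0$.

*Step 2: the tight actions on $Z_0$ do not depend on time.* Since $c\le0$, every tight action satisfies $z_i(m)\le p_i^kz(m-1)$. Hence no arc leaves the subset of $Z_0$ on which $z$ is largest. So $z$ is constant on $Z_0$, and the tight actions there have $c_i^k=0$.

Let $E_0$ be the projection of $Z_0$ on $S$. For $i\in E_0$ let $K_i^0$ be the compact set of actions that are tight at some $(i,m)\in Z_0$. For these actions $E_0$ is closed and strongly connected, say with period $d$. We can choose its phase $\chi$ so that
$$Z_0\subset Z_0':=\{(i,m)\in E_0\times\mathbb Z_D:\chi(i)+m\equiv0\pmod d\}.$$
When all actions in the sets $K_i^0$ are allowed at all times, $Z_0'$ is closed and strongly connected. These actions have $c_i^k=0$, so they satisfy $z_i(m)\ge p_i^kz(m-1)$ at all times. Looking at the subset on which $z$ is smallest, we see that $z$ is constant on $Z_0'$. All these actions are therefore tight throughout $Z_0'$. It follows that $Z_0=Z_0'$, and that the set of tight actions at each $(i,m)\in Z_0$ is exactly $K_i^0$.

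*Step 3: nearly tight actions.* Define a graph $\Gamma$ on $S$ as follows. For $i\in E_0$, include $i\to j$ if $p^k_{ij}>0$ for actions $k$ at arbitrarily small distance from $K_i^0$. For $i\notin E_0$, include the arcs of all actions. As there are finitely many arcs, all actions in some neighbourhood of $K_i^0$ use only arcs of $\Gamma$. Let $E$ be the set of states reachable from $E_0$. We claim:

(i) no nonempty subset of $E\setminus E_0$ is closed under a policy;

(ii) $E$ is strongly connected in $\Gamma$ and has period $d$.

Suppose $E_1$ violates (i). Take a shortest path from $E_0$ to $E_1$, with first arc $i\to j$. There are actions $k_l\to k\in K_i^0$ with $p_{ij}^{k_l}>0$. Define a policy that uses $k$ in $i$, steers the rest of $E_0$ towards $i$ with actions from the sets $K^0$, follows the rest of the path, and keeps $E_1$ closed. State $i$ is recurrent for this policy. It becomes transient when $k$ is replaced by $k_l$, which contradicts Lemma 1.

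By (i), every state of $E$ leads back to $E_0$, so $E$ is strongly connected. Its period divides $d$. Conversely, take a simple cycle of length $h$ in $E$. Realize its arcs and steer the rest of $E$ towards it, by a sequence of policies whose actions on $E_0$ approach the sets $K^0$. These policies are unichain on $E$, with period dividing $h$. A limit point keeps $E_0$ closed and advances the phase there, so it has $e^{2\pi\sqrt{-1}/d}$ as an eigenvalue on $E$. By Lemma 1, $d$ divides $h$. This proves (ii).

*Step 4: the contradiction.* By (ii), $\chi$ extends to a phase on $E$. Put
$$Z=\{(i,m)\in E\times\mathbb Z_D:\chi(i)+m\equiv0\pmod d\}.$$
The part of $Z$ over $E_0$ is $Z_0$, and $Z$ is closed under tight actions.

Suppose the maximum of $\hat y$ on $Z$ exceeds $-\mu$. Then it is attained only over $E\setminus E_0$. By (18), each point where it is attained has an action leading only to such points. Their projection on $S$ would violate (i). Hence $\hat y=-\mu$ on all of $Z$.

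Consequently, for some $m$ and all large $l$,
$$e_i(n_l+m)\le-\tfrac12\mu\|e(n_l)\|\qquad\text{whenever }(i,m)\in Z .$$
Fix a large $l$. At all later times $n_l+m'$ and all points $(i,m')\in Z$, the maximizing policy uses only arcs of $\Gamma$. By the second inequality in (17), the same negative bound then holds on $Z$ for ever. This contradicts $e(n)\to0$. ∎

## 5. Arbitrarily slow convergence

Fix a positive sequence $\eta_n\to0$. In this section rewards are continuous functions $r_j(p)$ of the transition row $p$. We may therefore use all rows in the closure of the available ones. The starting vector is immaterial: replacing $r_j(p)$ by $r_j(p)+pv(0)-v_j(0)$ and starting from zero subtracts $v(0)$ from every iterate.

**Lemma 9**: If (S) fails, there are continuous rewards for which value iteration converges with $g=0$, while $\|e(n)\|/\eta_n$ is unbounded.

**Proof**: Take policy matrices $P_l\to P$ with $\lambda(P_l)\to1$. We may assume that all $P_l$ have the same positive entries, and that these include the positive entries of $P$. By continuity of the spectrum, $\nu(P_l)<\nu(P)$.

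Change $P$ into $P_1$ one row at a time. At some step $\nu$ decreases. So there are a policy matrix $Q$, a state $i$ and rows $p^l\to Q_i$ such that replacing $Q_i$ by any $p^l$ lowers $\nu$. The support of each $p^l$ contains that of $Q_i$.

State $i$ is recurrent for $Q$, since otherwise all recurrent classes would survive the replacement. Let $C$ be its cyclic class and $q$ its period, and let $\Pi$ belong to $Q$. We have
$$p^l\Pi\ne Q_i\Pi=\pi_{C^+},$$
since otherwise the new matrix would agree with $Q$ on the range of $\Pi$, and $\nu$ would not decrease.

We shall choose a subsequence of the $p^l$, again written $p^1,p^2,\dots$, and costs $c_1,c_2,\dots>0$. Put $p^0=Q_i$ and $c_0=0$. For $m\le\infty$ define
$$(T_mx)_j=Q_jx\quad(j\ne i),\qquad(T_mx)_i=\sup_{0\le l\le m}\{p^lx-c_l\}.$$
Let $x^m(n)=T_m^n(-\mathbf 1_C)$. These vectors have entries in $[-1,0]$ and increase with $m$. Their norms are nonincreasing in $n$. We need two facts.

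*For finite $m$, the number $\sigma_m=\inf_n\|x^m(n)\|$ is positive.* By induction on $n$, the vector $x^m(n)$ is strictly negative on one cyclic class of the recurrent class of $i$. Hence $Q^tx^m(n)$ does not tend to zero as $t\to\infty$. But if $x^m(n)\to0$, the rows with positive cost are eventually not used, and the iteration is multiplication by $Q$. This is a contradiction.

*If $c_m$ is small enough, then $\|x^m(n)\|\le1/m$ for some $n$.* It suffices to find a strategy, using $Q$ and $p^m$, under which the probability of ending in $C$ after $n$ steps tends to zero. Consider the chain on $S\times\mathbb Z_q$ whose second coordinate counts the remaining steps. Under $Q$, the set $C\times\{0\}$ lies in a recurrent class $\Sigma$. Use $p^m$ at the single point $(i,0)$, and $Q$ elsewhere. Since $p^m\Pi\ne\pi_{C^+}$, the chain can now pass from $(i,0)$ to a different recurrent class, which remains closed. Every point of $\Sigma$ leads to $(i,0)$. So all of $\Sigma$ becomes transient, as required.

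Now proceed by induction. Having chosen $p^m$, choose $c_m$ by the second fact. Choose $n_m>n_{m-1}$ with $\eta_{n_m}\le\sigma_m/m$. Require all later rows to satisfy
$$\|p^l-Q_i\|_1\le\frac{\sigma_m}{2n_m}.$$
Then $T_\infty$ and $T_m$ differ by at most $\sigma_m/(2n_m)$ on the unit ball. Hence
$$\|x^\infty(n_m)\|\ge\tfrac12\sigma_m\ge\tfrac12m\,\eta_{n_m}.$$
On the other hand, $x^m(n)\le x^\infty(n)\le0$ for every $m$, so $x^\infty(n)\to0$.

By (16), on the unit ball $T_\infty$ is the operator (1) for the Lipschitz rewards
$$r_j(p)=-\|p-Q_j\|_1\quad(j\ne i),\qquad r_i(p)=\sup_{l\ge0}\{-c_l-\|p-p^l\|_1\}.$$
This proves the lemma. ∎

**Lemma 10**: If (S) holds and (G) fails, there are continuous rewards for which value iteration converges, while $\|e(n)\|/\eta_n$ is unbounded.

**Proof**: Let $g$ be a solution of (2) that is not separated. There are a state $i$ and a convergent sequence of rows $p^l$ in that state such that the positive numbers $\Delta_l=g_i-p^lg$ decrease strictly to zero. Choose a policy matrix $Q$ with $Q_i=\lim p^l$ and $Qg=g$.

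Let $Q'$ be $Q$ with row $i$ replaced by $p^l$. Then $Q'g\le g$, with strict inequality at $i$, so $i$ is transient for $Q'$. By Lemma 1, $i$ is transient for $Q$. Hence
$$M=\max_j\sum_{t\ge0}(Q^t)_{ji}<\infty .$$

Choose increasing $n_l$ with $\eta_{n_l+1}\le l^{-2}$. Thin out the rows so that
$$n_l\Delta_l+2M\|p^l-Q_i\|_1\le\frac1{2l}.$$
Let $\psi:\mathbb R\to[0,1]$ be continuous, with $\psi(0)=0$ and $\psi(\Delta_l)=1/l$. Define
$$r_j(p)=g_j-M\|p-Q_j\|_1\quad(j\ne i),\qquad r_i(p)=g_i-M\|p-Q_i\|_1+\psi(g_i-pg).$$

Put $v(0)=0$ and $e(n)=v(n)-ng$. As long as $\|e(n)\|\le M$, we obtain from (16) that
$$e(n+1)=Qe(n)+\theta_n\mathbf 1_{\{i\}},\qquad0\le\theta_n\le\sup_{\Delta\ge0}\{\psi(\Delta)-n\Delta\}\le1 .$$
By the choice of $M$ and induction, all entries of $e(n)$ lie in $[0,M]$ for every $n$. Since $\theta_n\to0$ and $i$ is transient, $e(n)\to0$. Finally, using the row $p^l$ at step $n_l$ gives
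$$e_i(n_l+1)\ge\psi(\Delta_l)-n_l\Delta_l-2M\|p^l-Q_i\|_1\ge\frac1{2l}\ge\frac l2\,\eta_{n_l+1}.$$
This proves the lemma. ∎

We can now assemble Theorem 1. Statement (a) implies (b) by Lemmas 7 and 8, and it implies (c) by Theorem 2. Each of (b) and (c) implies (d), with $\eta_n=1/(n+1)$. Lemmas 9 and 10 show that (d) implies (a). For the last assertion of the theorem, recall that constant vectors are separated and that Lemma 9 has $g=0$.

## 6. Special cases and remarks

Suppose in this section that $K$ is compact metric and that the transition probabilities are continuous. Then (S) holds exactly when $\nu(P(f))$ is a locally constant function of $f$. One direction is Lemma 1. For the other, if $\nu$ is locally constant then $\lambda(P(f))$ is continuous, so it attains its supremum.

*Unichain and communicating models.* Here every solution of (2) is constant, so (G) is automatic and (S) alone decides. In the unichain case, the statements of Theorem 1 hold if and only if the period of $P(f)$ is locally constant.

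*Zijm's condition.* If the positive transition probabilities are bounded below, the set of positive entries of $P(f)$ is locally constant, and (S) follows. The closing remark of [16] therefore extends to (1) whenever the gain vector is separated, in particular when it is constant. In general the residual $\phi$ of Theorem 2 decides. In the example of section 1 it equals $1/(4n)$.

*Connected action spaces.* Let $K$ be connected, and let $E_1,\dots,E_m$ be the final classes of the graph of all actions. Then the statements of Theorem 1 hold if and only if neither $\nu(P(f))$ nor the probabilities of absorption in $E_1,\dots,E_m$ depend on $f$.

To see this, note first that (S) now means that $\nu$ is constant. Assume this. Steering gives a policy with exactly $m$ recurrent classes. By Lemma 1 and connectedness, every policy then has one recurrent class in each $E_l$ and no others. So its $m$ vectors of absorption probabilities span the fixed vectors of its matrix.

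If these vectors do not depend on $f$, then every solution of (2), being fixed by one policy, is fixed by all. Hence (G) holds. Conversely, the iterates of $x\mapsto\max_fP(f)x$ from $\mathbf 1_{E_l}$ increase to a solution of (2) that equals one on $E_l$ and zero on the other final classes. If this solution is separated, then by connectedness it is fixed by every policy. It is therefore the vector of absorption probabilities in $E_l$ for every policy.

With a connected action space, then, a geometric rate for all bounded rewards requires that the decision maker have no influence on the final class in which the process ends up.
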